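# Coordinating through Shared Arms in Multi-Player Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Players who split the reward of a shareable arm also observe the same realization of that reward. We ask what this common observation is worth to selfish players who never react to one another, in the averaging allocation model of Xu et al. (2023). Let $\Delta$ be the gap between the worst position that the equilibrium fills and the best one it leaves empty. We give an algorithm with regret $O(\log^2T/\Delta)$ when every position near this margin lies on an arm that has another occupant, and regret $\tilde O(\min\{\Delta^{-2},\sqrt T\})$ on every instance. Both rates are unattainable in the standard no-communication model, where colliding players see independent samples. Conversely, when two players must choose among three nearly tied positions, two of them on unshared arms, we prove that the exponent 2 cannot be lowered.

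## 1. Introduction

Content providers who choose the same topic divide its audience, and each of them sees how large that audience was. Xu et al. (2023) model such competition as a multi-player multi-armed bandit (MPMAB) with averaging allocation. Their algorithm SMAA looks only at the total reward of the chosen arm and ignores the player's own share. We call such policies *blind*. A deviator cannot influence a blind player, so a regret bound for a blind profile is also an approximate equilibrium guarantee.

Blindness appears to be costly in finite time. The bound for SMAA contains a term of order $\delta_0^{-2}$, where $\delta_0\le\Delta$ is the smallest difference between any two possible payoffs. The usual bandit rate is $\tilde O(1/\Delta)$. For cooperative players who cannot communicate, Liu and Sellke (2022) proved that this rate is out of reach.

Their proof, however, gives colliding players independent samples. On a shareable arm the sample is common to all occupants, and collisions belong to equilibrium play. This suggests the question of this paper: **can common samples substitute for communication?**

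We find that it depends on whether the arms at the margin of the equilibrium are shared, and that two occupants per arm are enough. Our contributions are the following.

- We propose the blind algorithm **H**erd-**T**hen-**P**air (HTP). Its regret is $O(\log^2T/\Delta)$ when the margin is shared, and $\tilde O(\min\{\Delta^{-2},\sqrt T\})$ always. Ties are allowed.
- We show that near a tie for two places among three positions, two of them unshared, no blind profile has regret $T^{o(1)}\Delta^{-\alpha}$ for any $\alpha<2$. The proof allows arbitrary adaptive use of common samples.
- For $N\ge2$ players and $K$ arms of comparable quality, the best exponent of $1/\Delta$ therefore drops from 2 to 1 as $N$ passes $K$.

## 2. Preliminaries

### 2.1 Basic Setting

There are $K\ge2$ arms, $N\ge2$ players and $T\ge2$ rounds. The rewards $X_k(t)\in[0,1]$ are independent, and those of arm $k$ are identically distributed with mean $\mu_k>0$. In round $t$, player $j$ pulls arm $\pi_j(t)$, and $M_k(t)$ players pull arm $k$. Each of these players receives a share $R_j(t)$ with conditional mean $X_k(t)/M_k(t)$.

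Players know $N$, $K$, $T$ and their distinct ranks. They have a common random seed, independent of the rewards.

**Definition 2.1.** A policy of player $j$ is *blind* if $\pi_j(t)$ is a function of the seed and of $X_{\pi_j(s)}(s)$ for $s<t$.

This is the information restriction in the lower bound of Xu et al. (2023), with public randomness allowed.

**Other notation.** The symbol $\lesssim$ hides a factor polynomial in $N$ and $K$. The symbol $\tilde O$ also hides powers of $\log T$. We set $1/0=\infty$.

### 2.2 Evaluation Metrics

**Regret.** Following Xu et al. (2023), each player is compared with his best response in every round:
$$\mathrm{Reg}_j(T)=\sum_{t=1}^T\Big(\max_k\frac{\mu_k}{M_k(t)+\mathbb I[\pi_j(t)\ne k]}-R_j(t)\Big).$$
Let $e(t)$ be the largest gain in expected reward that any player could obtain by changing arms in round $t$. We work with $\mathcal R(T)=\mathbb E\sum_te(t)$, which satisfies
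$$\max_j\mathbb E[\mathrm{Reg}_j(T)]\le\mathcal R(T)\le\sum_j\mathbb E[\mathrm{Reg}_j(T)].$$

**$\epsilon$-Nash equilibrium.** A policy profile is an $\epsilon$-Nash equilibrium if no player can raise his expected total reward by more than $\epsilon$ with another policy, blind or not.

## 3. Proposed Methods

Section 3.1 describes equilibria in terms of seats. Section 3.2 presents the algorithm, and Section 3.3 states the bounds. All proofs are in Appendix A.

### 3.1 Equilibria and Their Margins

Give arm $k$ the *seats* $(k,1),\dots,(k,N)$, where seat $(k,\ell)$ has value $\mu_k/\ell$. The seat is *occupied* in round $t$ if $\ell\le M_k(t)$. We call $(k,1)$ a *first seat*. Write $v_\sigma$ for the value of seat $\sigma$, and $v_{(1)}\ge v_{(2)}\ge\cdots$ for the sorted values. The equilibrium threshold of Xu et al. (2023) is $z^*=v_{(N)}$.

**Proposition 3.1.** $e(t)$ is the positive part of the largest vacant value minus the smallest occupied value.

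Thus the pure equilibria are the profiles that occupy $N$ best seats. Define
$$\Delta=v_{(N)}-v_{(N+1)},\qquad \mathrm{gap}(\sigma)=\max\{v_\sigma-v_{(N+1)},\;v_{(N)}-v_\sigma\},$$
$$\Gamma=\max\Big\{\min_k\mathrm{gap}(k,1),\;v_{(N-1)}-v_{(N+1)}\Big\}\ \ge\ \Delta .$$
The quantity $\Gamma$ is large if no first seat is near the margin, or if only one player's place is in doubt.

**Example 3.1.** Take three arms with means close to $1/2$. For $N=2$, two of the three first seats must be filled, and $\Gamma$ is small. For $N=5$, two of the three second seats must be filled, and $\Gamma\approx1/4$. The selection problems are alike, but the exponents turn out to be 2 and 1.

### 3.2 Herd-Then-Pair (HTP)

Let $\Lambda=2\log(NKT)$ and $\varepsilon_n=\sqrt{\Lambda/n}$.

#### 3.2.1 Herd Phase

In each *pass*, all players pull arms $1,\dots,K$ together. After $n$ passes they hold identical empirical seat values $\hat v$. A seat $\sigma$ is *sure* if $\hat v_\sigma>\hat v_{(N+1)}+2\varepsilon_n$, *excluded* if $\hat v_\sigma<\hat v_{(N)}-2\varepsilon_n$, and *contested* otherwise. Let $r$ be $N$ minus the number of sure seats.

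> **Algorithm 1 (HTP).** Repeat passes until no arm has two contested seats and one of the following rules applies. From then on, keep the sure seats occupied and use the first applicable rule.
>
> (a) If $r=0$, stay on the sure seats.
>
> (b) If $r=1$, one player runs UCB on the contested seats.
>
> (c) If no first seat is contested, run the pair phase.
>
> (d) If $n\ge\sqrt{T\Lambda}$, then $r$ players run the strategy of Bubeck, Budzinski and Sellke (2021) on the contested seats.

#### 3.2.2 Pair Phase

Identify the contested seats with their arms, which form a set $C$ of size $q$. Arm $k\in C$ has contested seat $(k,\ell_k)$ of value $v_k=\mu_k/\ell_k$, and it has at least one sure seat. The task is to fill the best $r$ contested seats.

**States.** A *state* $P=(I,B)$ consists of the accepted arms $I$ and the undecided arms $B$. The initial state is $(\emptyset,C)$. A *decision* accepts or rejects one undecided arm. Put $s=r-|I|$, and call $P$ *final* if $s=|B|$.

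**Seatings.** Time is divided into *cycles*. A cycle has one round of each *type* $(k,S)$, where $k\in C$ and $S$ is a pair of players. For each type, fix an order of $C$ that starts with $k$. In state $P$, the contested seats to be occupied are those of $I$ and of the first $s$ arms of $B$.

Also fix, for each type, an initial seating with one member of $S$ on the contested seat of $k$ and the other on a sure seat of $k$. A decision changes the occupied set by at most one exchange, and the player on the vacated seat moves to the new seat. Hence a list of decisions determines a seating for each type.

**Lemma 3.2.** Fix a type, a list of decisions, and two further decisions on distinct arms that together leave $1\le s\le|B|$. There is a pair of players such that nobody else moves when the two decisions are applied in either order.

Choose such a pair by a fixed rule and call it the *responsible pair*.

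**Empirical statistics.** Each member of $S$ computes $x^S_k(n)$, the average of his observations in the rounds of type $(k,S)$ of the first $n$ cycles, divided by $\ell_k$.

From the seed, draw independent weights $w_k$ uniform on $[1,2]$. For a non-final state $P$ and $x\in\mathbb R^B$, let $\theta(x)$ be the $s$-th largest coordinate. Let $\gamma$ be its excess over the $(s+1)$-th largest. The *key* of arm $k$ is
$$y_k=w_k\,|x_k-\theta(x)|.$$
Sort the keys as $Y_1\ge\dots\ge Y_{|B|}=0$, and put $Y_{|B|+1}=0$. The vector $x$ *recommends* deciding the arm $k$ of largest key, accepting it if $x_k>\theta(x)$ and rejecting it otherwise. Define
$$H_P(x)=\max\Big\{Y_1-Y_2,\ \min_{2\le m\le|B|}\max\{Y_m-Y_{m+1},\,\gamma-Y_m\}\Big\}.\tag{1}$$
Informally, $H_P$ is large when the next decision is clear or when all later decisions are clear.

**Planning and execution.** Let $a=36q$ and $\rho=(1+\frac1{2q})^2$. Player $j$ plans one list of decisions for each type. Suppose his first $i-1$ planned decisions lead to a non-final state $P$. He obtains decision $i$ as follows.

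1. For each pair $S\ni j$, let $n_S(i)$ be the first $n\ge n_S(i-1)$ such that $H_P(x^S(n))\ge(a+8)\varepsilon_n$, where $n_S(0)=1$. The *verdict* of $S$ is the decision recommended by $x^S(n_S(i))$.
2. If all his verdicts agree, he adopts that decision. If they take two values, he computes the responsible pair. He adopts its verdict if he belongs to it, and either value otherwise.
3. The decision is in force in all cycles $n>\rho^i\max_{S\ni j}n_S(i)$.

If an instruction is undefined, the player acts arbitrarily. This will have probability at most $1/T$.

*Remark 3.1.* By (1), at most one decision is ever in doubt. By Lemma 3.2, only two players need to agree on it, and they have common data. A long wait requires two near-ties among the random keys. Its expected cost in cycle $n$ is then of order $\varepsilon_n^2/\Delta$, and these costs sum to $O(\log^2T/\Delta)$.

### 3.3 Theoretical Analysis

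#### 3.3.1 Performance

**Theorem 3.3.** On every instance, HTP satisfies
$$\mathcal R(T)\lesssim\min\Big\{\frac{\log^2T}{\Delta}+\frac{\log T}{\Gamma^2},\ \sqrt{T\log T}\Big\}.$$
With rule (c) deleted, it satisfies $\mathcal R(T)\lesssim\min\{\Delta^{-2}\log T,\ \sqrt{T\log T}\}$.

**Corollary 3.4.** The profile in which everyone follows HTP is an $\epsilon$-Nash equilibrium, with $\epsilon$ bounded as in Theorem 3.3.

*Remark 3.2.* HTP knows neither $\Delta$ nor $\Gamma$. Its advantage over SMAA is the dependence on the gaps at a finite horizon. For a fixed Bernoulli instance and $T\to\infty$, SMAA has the optimal leading constant, which we do not claim for HTP.

#### 3.3.2 Regret Lower Bound

**Theorem 3.5.** Let $\mu^\circ\in(0,1)^K$ satisfy $v_{(N-1)}=v_{(N+1)}$, and suppose $\mu^\circ_k=z^*$ for at least two arms. For every neighborhood $V$ of $\mu^\circ$ and every $\alpha\in[1,2)$, there is $c>0$ such that the following holds for all large $T$. For every blind profile, some Bernoulli instance $\mu\in V$ with $\Delta>0$ has
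$$\mathcal R(T)\ge c\,T^{(2-\alpha)^2/8}\,\Delta^{-\alpha}.$$

**Corollary 3.6.**

1. For every $N\ge2$ and $K\ge3$, the smallest $\alpha$ for which blind players can guarantee $\tilde O(\Delta^{-\alpha})$ on all instances is 2.
2. Let the means range over $[\mu_-,\mu_+]^K$, where $0<\mu_-<\mu_+<\min\{1,2\mu_-\}$. If $N<K$, the smallest exponent is 2. If $N\ge K$, HTP has regret $O(\log^2T/\Delta)$.
3. If all means are at least $\mu_->0$ and $N\ge2K/\mu_-$, HTP has regret $O(\log^2T/\Delta)$.

The constants in parts 2 and 3 depend only on $N$, $K$ and the bounds on the means.

*Remark 3.3.* Near a tie at the margin, exponent 1 is optimal even for a central coordinator, by the usual two-point argument.

## 4. Related Works

**Selfish players on shareable arms.** The model and the regret are due to Xu et al. (2023), as is the observation that blindness limits the gain from deviating. Xu et al. (2024) allow unequal weights and obtain $O(\log^{1+\eta}T)$ regret with policies that react to the share. Learning in general congestion games (Cui et al., 2022; Dadi et al., 2024) also relies on the player's own payoff.

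**MPMAB without communication.** When collisions affect feedback, players can signal to each other and reach $\tilde O(1/\Delta)$ (Huang et al., 2022; Pacchiano et al., 2021). Without signaling, Bubeck and Budzinski (2020) and Bubeck, Budzinski and Sellke (2021) obtain $\tilde O(\sqrt T)$. We use the latter strategy in rule (d). The pair phase borrows two of their ideas: random decision boundaries, and seatings inherited along a sequence of decisions.

The closest result is that of Liu and Sellke (2022). With independent samples, they show that every algorithm has cooperative regret $\tilde\Omega(\sqrt T/\Delta)$ on an instance of gap at least $\Delta$, for some $\Delta\ge T^{-1/2}$. No such bound holds here, since Theorem 3.3 gives $\tilde O(T^{1/4}/\Delta)$ on every instance. Theorem 3.5 uses the loop around a three-way tie from these papers, but it needs a replacement for independence.

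**Agreement from common observations.** Identical feedback keeps players synchronized, as noted by Bubeck and Budzinski (2020) and used by Chang et al. (2021). The herd phase is this idea. The pair phase needs samples that are common only to two players at a time. In the lower bound, Lemma A.4 is a two-party form of the decision-tree inequality of O'Donnell and Servedio (2007). Lemma A.5 is in the spirit of attacks on key agreement through intersection queries (Impagliazzo and Rudich, 1989; Barak and Mahmoody, 2009), with a cost governed by the number of common queries.

## 5. Conclusion

Common samples restore the $1/\Delta$ rate, up to logarithms, near every instance with $\Gamma>0$. If $\Gamma=0$, then $v_{(N-1)}=v_{(N+1)}$ and some first seat belongs to the tie. When at least two first seats do, exponent 2 is necessary and sufficient. We have not determined the exponent near ties with $\Gamma=0$ and exactly one first seat. We also do not know whether the second logarithm in Theorem 3.3 is needed.

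## References

- Barak, B. and Mahmoody, M. Merkle puzzles are optimal. CRYPTO, 2009.
- Bubeck, S. and Budzinski, T. Coordination without communication: optimal regret in two players multi-armed bandits. COLT, 2020.
- Bubeck, S., Budzinski, T., and Sellke, M. Cooperative and stochastic multi-player multi-armed bandit: optimal regret with neither communication nor collisions. COLT, 2021. arXiv:2011.03896.
- Chang, W., Jafarnia-Jahromi, M., and Jain, R. Online learning for cooperative multi-player multi-armed bandits. arXiv:2109.03818, 2021.
- Cui, Q., Xiong, Z., Fazel, M., and Du, S. S. Learning in congestion games with bandit feedback. arXiv:2206.01880, 2022.
- Dadi, L., Panageas, I., Skoulakis, S., Viano, L., and Cevher, V. Polynomial convergence of bandit no-regret dynamics in congestion games. arXiv:2401.09628, 2024.
- Huang, W., Combes, R., and Trinh, C. Towards optimal algorithms for multi-player bandits without collision sensing information. COLT, 2022.
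- Impagliazzo, R. and Rudich, S. Limits on the provable consequences of one-way permutations. STOC, 1989.
- Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.
- Liu, A. and Sellke, M. The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication. COLT, 2022. arXiv:2202.09653.
- O'Donnell, R. and Servedio, R. Learning monotone decision trees in polynomial time. *SIAM J. Comput.*, 2007.
- Pacchiano, A., Bartlett, P., and Jordan, M. I. An instance-dependent analysis for the cooperative multi-player multi-armed bandit. arXiv:2111.04873, 2021.
- Xu, R., Wang, H., Zhang, X., Li, B., and Cui, P. Competing for shareable arms in multi-player multi-armed bandits. ICML, 2023.
- Xu, R., Wang, H., Zhang, X., Li, B., and Cui, P. PPA-Game: characterizing and learning competitive dynamics among online content creators. arXiv:2403.15524, 2024.

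## A. Omitted Proofs

### A.1 Proofs of Proposition 3.1 and Lemma 3.2

*Proof of Proposition 3.1.* A player earns the value of the last occupied seat of his arm. By moving, he earns the value of the first vacant seat of another arm. If the best vacant seat beats the worst occupied seat, the two lie on different arms, so this move is available. ∎

*Proof of Lemma 3.2.* Let $b_1,\dots,b_s$ be the first $s$ undecided arms, and suppose $u$ of the two decisions are acceptances. In either order, each of $b_1,\dots,b_{s-u}$ stays occupied unless it is rejected. Sure seats and accepted seats also stay occupied. So only the players who start on $b_{s-u+1},\dots,b_s$ or on the $2-u$ rejected arms can move. There are at most two of them. ∎

### A.2 Proof of Theorem 3.3

#### A.2.1 Basic Notation and Lemmas

Fix a set $\mathcal T$ of $N$ best seats. The *ideal* value of $x^S_k(n)$ is the average of $X_k(t)/\ell_k$ over the relevant rounds, whether or not the pair pulled $k$ in them.

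The *clean event* says that every herd estimate and every ideal $x^S_k(n)$ is within $\varepsilon_n$ of its mean. By Hoeffding's inequality, it fails with probability at most $2N^2KTe^{-2\Lambda}\le1/T$. Its failure contributes at most 1 to $\mathcal R(T)$.

**Lemma A.1.** On the clean event, the following hold after pass $n$.

1. Sure seats lie in $\mathcal T$, excluded seats lie outside it, and contested seats have $\mathrm{gap}(\sigma)\le4\varepsilon_n$.
2. If $r\ge1$, then more than $r$ seats are contested and $\Delta\le4\varepsilon_n$.
3. If $r\ge2$ and a first seat is contested, then $\Gamma\le4\varepsilon_n$.
4. If an arm has two contested seats, then $\mu_{\max}:=\max_k\mu_k\le12N^2\varepsilon_n$.

*Proof.* Seat values and their order statistics are estimated within $\varepsilon_n$, which gives (1).

If $r\ge1$, then $\hat v_{(N)}\le\hat v_{(N+1)}+2\varepsilon_n$. So at least $N+1$ seats are not excluded. Since every seat has gap at least $\Delta$, (2) follows.

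If $r\ge2$, two seats of $\mathcal T$ are contested, and one of them has value at least $v_{(N-1)}$. This gives (3).

In (4), two consecutive seats of one arm lie within $4\varepsilon_n$ of $z^*$. Their difference is at most $8\varepsilon_n$ and at least $(z^*-4\varepsilon_n)/N$. Hence $\mu_{\max}/N\le z^*\le12N\varepsilon_n$. ∎

Now suppose the pair phase starts after a clean herd phase. Let $\theta$ be the $r$-th largest value in $C$. Call a state *correct* if its accepted arms have $v_k>\theta$ and its rejected arms have $v_k<\theta$. In a correct state, $1\le s\le|B|$, and $B$ contains exactly $s$ seats of $\mathcal T$. If it is not final, then $\theta(v)=\theta$ and $\gamma\ge\Delta$ at $x=v$.

In particular, the true keys $y_k=w_kd_k$, where $d_k=|v_k-\theta|$, are the same in all correct states. The positive keys are almost surely distinct.

Let $P_1,P_2,\dots$ be the non-final states obtained by following the recommendations of $v$. The sequence ends when a final state is reached or when all remaining keys vanish. Put $h_i=H_{P_i}(v)$. Let $Y_1(P_i)$ be the largest true key at $P_i$, and define
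$$Z(b)=\max\{Y_1(P_i):h_i\le b\},\qquad\max\emptyset=0.$$

**Lemma A.2.** On the clean event, almost surely, every round of cycle $n$ has $e(t)\le2Z(2a\varepsilon_n)$.

**Lemma A.3.** In expectation over the weights, $\mathbb E Z(b)\le2q^2b\min\{1,4q^2b/\Delta\}$.

#### A.2.2 Regret Bound

Assume the clean event. Put $n_0=144N^4\Lambda/\mu_{\max}^2$ and $n_1=\min\{16\Lambda/\Gamma^2,\sqrt{T\Lambda}\}$. By Lemma A.1, the herd phase has at most $n_0+n_1+1$ passes. Each round costs at most $\mu_{\max}$, and $\mu_{\max}\ge\Delta$. So the cost of the phase is
$$\lesssim\min\{\mu_{\max}T,\Lambda/\mu_{\max}\}+n_1\le\min\{\sqrt{T\Lambda},\Lambda/\Delta\}+n_1 .$$

Afterwards, suppose the players occupy the sure seats and $r$ distinct contested seats. By Proposition 3.1, either $e(t)=0$ or
$$e(t)=v_\sigma-v_{\sigma'}\quad\text{for a vacant contested }\sigma\in\mathcal T\text{ and an occupied contested }\sigma'\notin\mathcal T.\tag{2}$$
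Thus $e(t)$ is at most the ordinary regret for selecting the best $r$ contested seats.

Rule (a) costs nothing. Under rule (b), UCB receives the rewards $X_k(t)/\ell_k$. By Lemma B.1 it costs $\lesssim\min\{\Lambda/\Delta,\sqrt{T\Lambda}\}$.

Under rule (c), Lemmas A.2 and A.3 bound the cost by
$$q\binom N2\sum_{n\le T}2\,\mathbb EZ(2a\varepsilon_n)\lesssim\sum_{n\le T}\min\Big\{\varepsilon_n,\frac{\varepsilon_n^2}{\Delta}\Big\}\lesssim\min\Big\{\sqrt{T\Lambda},\frac{\Lambda\log T}{\Delta}\Big\}.$$

Under rule (d), the players use the seed to round $X_k(t)/\ell_k$ to a Bernoulli variable with the same mean. They run the strategy of Lemma B.2 with horizon $T$. The collision event has probability at most $1/T$ and changes the expectations by $O(N)$, so the cost is $\lesssim\sqrt{T\Lambda}$. Rules (a)–(c) failed at the last pass, so Lemma A.1(3) gives $\sqrt{T\Lambda}\le n\le16\Lambda/\Gamma^2$. The cost is therefore $\lesssim n_1$.

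This proves the first bound. Without rule (c), use Lemma A.1(2) in place of Lemma A.1(3), which replaces $\Gamma$ by $\Delta$. ∎

#### A.2.3 Proof of Lemma A.2

We analyze the run in which players are given the ideal statistics. Step (4) shows that this is the actual run.

**(1) A single test.** Let $P$ be correct and non-final. Put $h=H_P(v)$ and $\nu(h)=a^2\Lambda/h^2$.

At cycle $n$, each key is estimated within $4\varepsilon_n$, so $H_P$ is estimated within $8\varepsilon_n$. For every $x$ we have $H_P(x)\le Y_1$, because the term $m=|B|$ in (1) equals $\gamma\le Y_1$. In particular $h\le2$.

The test fails if $h<a\varepsilon_n$ and passes if $h\ge(a+16)\varepsilon_n$. Since $\rho a^2=(a+18)^2$ and $h\le 2$,
$$\text{the test fails for }n<\nu(h)\text{ and passes for }n\ge\lfloor\rho\nu(h)\rfloor.\tag{3}$$

When the test passes, the recommended arm has $|x_k-\theta(x)|\ge(a+8)\varepsilon_n/2>2\varepsilon_n$. So the verdict leads to a correct state. Moreover, the true key of this arm is within $8\varepsilon_n$ of the largest true key.

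**(2) The planned lists.** Call stage $i$ *close* if $h_i>0$ and the true keys at $P_i$ satisfy $Y_1-Y_2\le h_i/2$. Let $i_0$ be the first close stage, or $\infty$ if there is none. Put
$$\nu_i=\max_{i'\le\min\{i,i_0\}}\nu(h_{i'}).$$
We show by induction that
$$\nu_i\le n_S(i)\le\rho\nu_i.\tag{4}$$

For $i\le i_0$, this follows from (3). A verdict at such a stage is given when $8\varepsilon_n\le8h_i/a<h_i/2$. Hence before stage $i_0$, every verdict is the recommendation of $v$.

Suppose $i_0<\infty$. Write $h$, $\gamma$ and $Y_m$ for the true quantities at $P_{i_0}$, and let $k,k'$ be the arms with the two largest keys. Since $Y_1-Y_2<h$, equation (1) gives
$$\max\{Y_m-Y_{m+1},\gamma-Y_m\}\ge h\quad\text{for all }m\ge2.\tag{5}$$
As $Y_2\ge Y_1-h/2\ge\gamma-h/2$, we get $Y_2-Y_3\ge h$. So every verdict at stage $i_0$ concerns $k$ or $k'$.

Any later correct non-final state contains an arm outside $\mathcal T$, and that arm has key at least $\gamma$. The largest key of the state is therefore some $Y_m\ge\gamma$. If $m\ge2$, this key leads the others by at least $h$, by (5). If $m=1$, then $k'$ has been decided, and the lead is at least $Y_1-Y_3\ge h$.

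In both cases $H_P(v)\ge h$, so (4) persists. Later verdicts are given at cycles $n\ge\nu(h)$, so they are the recommendations of $v$.

Consequently, every planned list is either the true list or the true list with $k$ and $k'$ exchanged. One of these two lists may reach a final state after only one of the two decisions. The omitted decision is then an acceptance that moves nobody. We append it, and regard it as in force after cycle $\rho^{i_0+1}\nu_{i_0}$.

**(3) The players form a seating.** Fix a type. The members of the responsible pair adopt the same decision at stage $i_0$, so they plan the same list.

By Lemma 3.2, any other player stays in place during decisions $i_0$ and $i_0+1$ of either list. Afterwards the two lists have the same states, and a player's move depends only on the state, the decision and his own seat. So every player sits exactly as he would under the list of the responsible pair. If $i_0=\infty$, there is only one list.

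By (4), a player puts decision $i$ in force after a time in $[\rho^i\nu_i,\rho^{i+1}\nu_i]$. Since $\nu_i$ is nondecreasing, the numbers of decisions in force for different players differ by at most one. Consecutive seatings differ in at most one player. Hence the actual profile equals one of two consecutive seatings, both of correct states.

**(4) The ideal statistics are observed.** At stage $i$, a player consults $x_k^S(n)$ only if $n\le\rho\nu_i$ and $k$ is undecided in his planned state. Let $i'=\min\{i,i_0\}$. Then $k$ is undecided at $P_{i'}$, and nobody has decision $i'$ in force in a cycle $n\le\rho\nu_i$.

So throughout these cycles, $k$ is the first undecided arm in type $(k,S)$. Its contested seat keeps its initial occupant, and the other member of $S$ stays on his sure seat. Both observe $X_k(t)$. By induction on cycles, the actual and ideal runs coincide.

**(5) The cost.** There are at most $q-1$ decisions, and $\rho^q<4$. If $h_i>2a\varepsilon_n$, then $\rho^q\nu(h_i)<n$.

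Let $i$ be the first stage with $h_i\le2a\varepsilon_n$. If there is none, or if $i>i_0$, then all decisions are in force in cycle $n$. The state is final, so $e(t)=0$. Otherwise everyone has the first $i-1$ decisions in force. The two seats in (2) are then undecided at $P_i$, so $e(t)\le2Y_1(P_i)$. ∎

#### A.2.4 Proof of Lemma A.3

Suppose $h_i\le b$, and let $k$ have the largest key at $P_i$. We may assume $d_k>0$. By (1), the event
$$E_k=\{0\le y_k-y_l\le b\text{ for some }l\ne k\}$$
occurs. Given the other weights, $y_k$ is uniform on $[d_k,2d_k]$, so $E_k$ has probability at most $qb/d_k$. Hence
$$\mathbb EZ(b)\le\sum_{k:d_k>0}2d_k\cdot\frac{qb}{d_k}\le2q^2b.$$
This proves the lemma if $b>\Delta/2$.

If $b\le\Delta/2$, then (1) also gives an index $m\ge2$ with $Y_m-Y_{m+1}\le b$ and $Y_m\ge\gamma-b\ge\Delta/2$. In particular $m<|B|$. So there are distinct arms $l,l'\ne k$ with $d_l\ge\Delta/4$ and $0\le y_l-y_{l'}\le b$.

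The existence of such arms is an event that does not involve $w_k$, and it has probability at most $4q^2b/\Delta$. Intersecting it with $E_k$ multiplies the previous bound by this factor. ∎

### A.3 Proof of Theorem 3.5

We move the means around a loop, which forces the occupant of one unshared arm to end on another. This is no contradiction yet, because common samples could randomize who sits where. We remove that randomness by revealing a few rewards.

#### A.3.1 Two Lemmas on Agreement

Let $x_1,\dots,x_n$ be independent bits, called *cells*. A *reader* scans the cells in order and decides whether to read each one from the values it has read so far. Its output is a bit determined by the values read.

Consider two readers with read sets $A,B$ and outputs $f,g$. Put
$$\delta=\mathbb P(f\ne g),\qquad R=\mathbb E|A\cap B|.$$

**Lemma A.4.** Let the mean of each cell be either constant or a differentiable function of $\lambda$ with values in $(0,1)$. Let $u_c=\frac d{d\lambda}\log\mathbb P_\lambda(x_c)$, and suppose $|u_c|\le\beta$ for all $c$. Then
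$$\Big|\frac d{d\lambda}\mathbb Ef\Big|\le\beta\big(\sqrt R+\delta\sqrt{2n\log n}+2\big).$$

*Proof.* Write $U(F)=\sum_{c\in F}u_c$. The probability of a reader's view is the product of the probabilities of the values read. Therefore $\frac d{d\lambda}\mathbb Ef=\mathbb E[fU(A)]$.

Apply the same identity to $g$, once with the reader $B$ and once with the combined reader $A\cup B$. Subtracting gives $\mathbb E[gU(A\setminus B)]=0$. Hence
$$\frac d{d\lambda}\mathbb Ef=\mathbb E[fU(A\cap B)]+\mathbb E[(f-g)U(A\setminus B)].$$

Membership of $c$ in $A$ and in $B$ is determined by earlier cells, so both sums are martingales. The first term is at most $\beta\sqrt R$ in absolute value, by Cauchy–Schwarz. By Azuma's inequality, $|U(A\setminus B)|$ exceeds $\beta\sqrt{2n\log n}$ with probability at most $2/n$. It never exceeds $\beta n$. This bounds the second term. ∎

**Lemma A.5.** For every integer $m\ge1$, some randomized procedure adaptively queries at most $m$ cells and returns a bit $\hat f$ with
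$$\mathbb P(\hat f\ne f)\le3m\sqrt\delta+2R/m.$$

*Proof.* (1) We first claim that if $\mathbb P(A\cap B=\emptyset)\ge1/2$, then redrawing all cells changes $f$ with probability at most $3\sqrt\delta$.

Let $d_cf=\mathbb E[f\mid x_{\le c}]-\mathbb E[f\mid x_{<c}]$. We have $d_cf=0$ if $c\notin A$, and $d_cg=0$ if $c\notin B$. Thus $|d_cf|\le|d_c(f-g)|$ whenever $c\notin A\cap B$. By orthogonality of martingale differences,
$$\mathbb E\Big(\sum_{c\notin A\cap B}d_cf\Big)^2\le\mathrm{Var}(f-g)\le\delta.$$
When $A\cap B=\emptyset$, the sum equals $f-\mathbb Ef$. Its absolute value is then at least $p=\min\{\mathbb Ef,1-\mathbb Ef\}$. So $p^2/2\le\delta$, and the probability of a change is at most $2p\le3\sqrt\delta$.

(2) The procedure builds strings $x^0=x,x^1,\dots$ and positions $c_0=0<c_1<\cdots$. Before step $i$, it knows the first $c_{i-1}$ cells of $x^{i-1}$.

Let $c_i$ be the largest $c\in(c_{i-1},n+1]$ with the following property: with probability at least $1/2$, a random completion of this prefix has no cell of $A\cap B$ strictly between $c_{i-1}$ and $c$. The procedure redraws the cells strictly between $c_{i-1}$ and $c_i$ with its own coins, obtaining $x^i$.

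If $c_i=n+1$, it knows all of $x^i$. It returns $f(x^i)$, and we keep the strings and positions constant from then on. Otherwise it queries cell $c_i$. If it has not stopped after $m$ steps, it returns 0.

(3) Each $x^i$ has the law of $x$. At step $i$, condition on all cells outside the redrawn block. The restrictions of $A$ and $B$ to the block are readers, and they are disjoint with probability at least $1/2$. By (1) and Jensen's inequality, $\mathbb P(f(x^i)\ne f(x^{i-1}))\le3\sqrt\delta$.

If $c_i\le n$, then by maximality $x^m$ has a cell of $A\cap B$ in $(c_{i-1},c_i]$ with probability above $1/2$, given the prefix. Hence
$$R\ge\frac12\sum_{i\le m}\mathbb P(c_i\le n)\ge\frac m2\,\mathbb P(c_m\le n).$$
So the procedure fails to stop with probability at most $2R/m$. Adding the errors proves the lemma. ∎

#### A.3.2 The Loop Argument

**(1) The instances.** The seats of value $z=z^*(\mu^\circ)$ lie on distinct arms. An equilibrium fills at least two of them and leaves at least one vacant.

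Keep two tied first seats, say those of arms 1 and 2, and one further tied seat, say on arm 3. Slightly raise or lower the means of the other tied arms, staying in the interior of $V$, so that exactly $N-2$ seats exceed $z$. Call these seats *high*, the three tied seats *middle*, and the rest *low*.

Put $\eta=2-\alpha$ and $D=T^{-\eta/8}$. For $\lambda\in[0,3]$, let $(\mu_1-z,\mu_2-z)$ move linearly through
$$(D,D),\quad(0,-D),\quad(-D,0),\quad(D,D)\qquad\text{at }\lambda=0,1,2,3.$$
The other means stay fixed. On this loop $\Delta=D\varphi(\lambda)$, where $\varphi(\lambda)=|1-2(\lambda-\lfloor\lambda\rfloor)|$.

There is $\kappa>0$ such that, for large $T$, the loop lies in $V$, the means $\mu_1,\mu_2$ lie in $[\kappa,1-\kappa]$, and the three classes of seats are at least $\kappa$ apart.

Suppose the claimed inequality fails at every point of the loop with $\Delta>0$, where $c\le1$ is to be chosen. Then $\mathcal R(T)\le cD^{-2}\varphi^{-\alpha}$ on the loop. Below, $O(\cdot)$ hides constants that depend only on $N,\kappa,\alpha$, and $o(1)$ is uniform over profiles.

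Let $t$ be an independent uniform round, and call it *bad* if $e(t)\ge D/2$. Let $J$ count the pairs $(k,s)\in\{1,2\}\times[T]$ with $M_k(s)\ge2$. Each such pair puts a player on a low seat, so $e(s)\ge\kappa$. Therefore
$$\mathbb E_\lambda J=O(cD^{-2}\varphi^{-\alpha}),\qquad\mathbb P_\lambda(\text{bad})\le\min\{1,\,2D^{-3}T^{-1}\varphi^{-\alpha}\}.\tag{6}$$

In a round that is not bad, the occupied seats are the high seats and two middle seats. On the three edges of the loop, the middle seat of arm 1, 3 and 2, respectively, exceeds the worst middle seat by at least $D/2$. So that seat is occupied. It follows that exactly one player pulls an arm of $F$, where
$$F=\{1\}\text{ on }[0,1],\qquad F=\{1,2\}\text{ on }[1,2],\qquad F=\{2\}\text{ on }[2,3].\tag{7}$$
In particular, in such a round arm 2 is empty at $\lambda=1$, and arm 1 is empty at $\lambda=2$.

**(2) The readers.** By (6) and (7), for large $T$ some player $j$ has $\mathbb P_0(\pi_j(t)=1)\ge1/(2N)$.

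Let $W$ consist of the seed, the round $t$, and all rewards of arms $3,\dots,K$. Its law does not depend on $\lambda$. Take the $2T$ rewards of arms 1 and 2 as cells, in time order.

Given $W$, blindness makes player $j$ a reader, and makes the other players together a second reader. They read at most $J$ cells in common. Give them the outputs
$$f=\mathbb I[\pi_j(t)\in F],\qquad g=\mathbb I[\text{no other player pulls an arm of }F\text{ in round }t].$$
By (7), $f=g$ unless $t$ is bad.

**(3) Revealing a few cells.** Given $W$, apply Lemma A.5 at $\lambda=0$, with $F=\{1\}$ and $m=\lceil D^{-2}\rceil$. By (6) and Jensen's inequality,
$$\mathbb P_0\big(\hat f\ne\mathbb I[\pi_j(t)=1]\big)=O(D^{-7/2}T^{-1/2})+O(c)=o(1)+O(c).\tag{8}$$

Run this same procedure under every $\lambda$. Let $Q$ consist of $W$, the procedure's coins, and the queried cells with their values. Given $Q$, the unqueried cells are independent and have their original laws under $\mathbb P_\lambda$.

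For $k=1,2$, let $\zeta_k$ be the sum of $x_c-\mathbb E_0x_c$ over the queried cells of arm $k$. It is a martingale sum, so $\mathbb E_0\zeta_k^2\le m/4$. The event $G=\{|\zeta_1|,|\zeta_2|\le\sqrt{2Nm}\}$ therefore has $\mathbb P_0(G^c)\le1/(4N)$.

By Taylor expansion, the log-likelihood ratio of $Q$ between $\lambda$ and 0 is $O(D|\zeta_1|+D|\zeta_2|+mD^2)$. On $G$ this is $O(1)$. Hence, for every $\lambda$ and every $\psi\ge0$,
$$\mathbb E_0[\mathbb I_G\,\psi(Q)]\le O(1)\cdot\mathbb E_\lambda[\psi(Q)].\tag{9}$$

Define
$$\Phi=\mathbb E_0\Big[\mathbb I_G\,\big|\mathbb P_0(\pi_j(t)=1\mid Q)-\mathbb P_0(\pi_j(t)=2\mid Q)\big|\Big].$$
The event $\{\hat f=1\}$ is determined by $Q$. Restricting to it and using (8) gives
$$\Phi\ge\mathbb P_0(\pi_j(t)=1)-\mathbb P_0(G^c)-\mathbb P_0\big(\hat f\ne\mathbb I[\pi_j(t)=1]\big)\ge\frac1{4N}-O(c)-o(1).\tag{10}$$

**(4) Going around the loop.** Given $Q$, apply Lemma A.4 on each edge with $\beta=2D/\kappa$, treating the queried cells as constants. At $\lambda=1$ and $\lambda=2$, changing $F$ as in (7) changes $f$ only in bad rounds.

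The probability $\mathbb P_\lambda(\pi_j(t)\in F\mid Q)$ starts at $\mathbb P_0(\pi_j(t)=1\mid Q)$. Since $\mathbb P_3=\mathbb P_0$, it ends at $\mathbb P_0(\pi_j(t)=2\mid Q)$. Integrate its derivative, then apply (9) and Jensen's inequality:
$$\Phi\le O(1)\Big[\mathbb P_1(\text{bad})+\mathbb P_2(\text{bad})+D\int_0^3\Big(\sqrt{\mathbb E_\lambda J}+\sqrt{T\log T}\;\mathbb P_\lambda(\text{bad})+1\Big)d\lambda\Big].$$

By (6), the first two terms are $o(1)$, and so is $D$. Since $\alpha<2$, the function $\varphi^{-\alpha/2}$ is integrable, so the term with $J$ contributes $O(\sqrt c)$.

For the remaining term, put $b=(2D^{-3}/T)^{1/\alpha}$. Since $\alpha\ge1$, (6) gives $\mathbb P_\lambda(\text{bad})\le\min\{1,b/\varphi\}$, whose integral is $O(b\log T)$. Moreover,
$$D\sqrt T\,b=O\big(T^{[(3-\alpha)\eta/8-\eta/2]/\alpha}\big)=O\big(T^{-\eta/(4\alpha)}\big).$$
So this term is $o(1)$, and $\Phi\le O(\sqrt c)+o(1)$. For small $c$ and large $T$, this contradicts (10). ∎

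### A.4 Proofs of the Corollaries

*Proof of Corollary 3.4.* A deviation by player $j$ leaves the actions of the blind players unchanged. The benchmark in $\mathrm{Reg}_j(T)$ depends only on those actions, and it bounds the deviator's conditional expected reward in every round. His gain is therefore at most $\mathbb E[\mathrm{Reg}_j(T)]\le\mathcal R(T)$. ∎

*Proof of Corollary 3.6.* Theorem 3.3 always gives exponent 2. Since $\Delta\le1$, ruling out the exponents in $[1,2)$ also rules out smaller ones.

For (1), apply Theorem 3.5 with $\mu^\circ_1=\mu^\circ_2=1/N$, $\mu^\circ_3=(N-1)/N$, and all other means equal to $1/(2N)$.

For (2) with $N<K$, apply it at the center of the box. If $N\ge K$, then $v_{(N+1)}\le\mu_+/2$, so $\Gamma\ge\mu_--\mu_+/2$.

For (3), the $N$ equilibrium payoffs sum to at most $K$. Hence $z^*\le K/N\le\mu_-/2$ and $\Gamma\ge\mu_-/2$. ∎

## B. Auxiliary Lemmas

**Lemma B.1** (Lattimore and Szepesvári, 2020, Theorems 7.1 and 7.2). On $q$ arms with rewards in $[0,1]$, UCB has expected regret $O(q+\sqrt{qT\log T})$. If every suboptimal arm has gap at least $\Delta$, its expected regret is also $O(q\log T/\Delta)$.

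**Lemma B.2** (Bubeck, Budzinski and Sellke, 2021, Theorem 1.1). Consider $r$ players and $q\ge r$ Bernoulli arms with means $p_1,\dots,p_q$. The players share randomness, and each observes only the reward of the arm he pulls. There is a strategy such that, for all $p\in[0,1]^q$,
$$\mathbb E\Big[T\max_{|F|=r}\sum_{k\in F}p_k-\sum_{t\le T}\sum_{j\le r}p_{\pi_j(t)}\Big]=O\big(rq^{11/2}\sqrt{T\log T}\big),$$
and with probability at least $1-1/T$ no two players ever pull the same arm in the same round.
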